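\documentclass{elsarticle}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Id}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\begin{document}
\begin{frontmatter}
\title{A necessary and sufficient condition for finite-approximate controllability of impulsive evolution systems under all bounded Lipschitz perturbations in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study semilinear impulsive evolution systems in Hilbert spaces, with bounded control and jump operators and an arbitrary $C_0$-semigroup. First, we introduce a condition on the linear part that requires compactness only modulo the reachable states. We then prove that the system is finite-approximately controllable for every bounded, globally Lipschitz nonlinearity if and only if its linear part is approximately controllable and satisfies this condition. The sufficiency part also allows a bounded continuous term whose range the semigroup makes relatively compact, so it contains the theorem of Asadzade and Mahmudov for compact semigroups. When the condition fails, a Lipschitz nonlinearity of arbitrarily small supremum norm destroys approximate controllability, even if the linear part is exactly controllable. Finally, we apply the criterion to the heat equation on the whole space and to a transport equation on the circle.
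\end{abstract}
\end{frontmatter}

\section{Introduction}

A basic question of control theory is whether a controllable linear system stays controllable when a nonlinear term is added. In infinite dimensions the answer depends on the notion of controllability. \emph{Approximate controllability} asks that the final state can be brought arbitrarily close to any target. \emph{Finite-approximate controllability} ($F_A$-controllability) asks in addition that a prescribed finite-dimensional projection of the target be attained exactly; see Zuazua \cite{Zu} for semilinear heat equations and Mahmudov \cite{M18} for abstract equations.

Impulsive systems describe processes whose state jumps at given instants, and in which the jumps may themselves be controlled. Mahmudov \cite{M16} characterized the approximate controllability of linear impulsive systems in Hilbert spaces by a resolvent condition of the type introduced in \cite{BM}. Asadzade and Mahmudov \cite{AM24} passed to semilinear systems, and Gupta and Dabas \cite{GD} to non-autonomous ones. The result closest to ours is \cite[Theorem 4.2]{AM25}. It states that a semilinear impulsive system is $F_A$-controllable if the semigroup is compact, the nonlinearity is bounded and continuous in the state, and the linear part is approximately controllable.

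Compactness of the semigroup excludes transport and wave equations, as well as diffusion on the whole space. A second method, due to Bashirov and Ghahramanlou \cite{BG}, needs no compactness. It neglects a bounded Lipschitz nonlinearity on a short final interval, and therefore requires the linear part to be approximately controllable on every such interval. See \cite{GL} for an impulsive version and \cite{HAB} for a recent development. The general problem of invariance of the approximately reachable set under nonlinear perturbations was studied by Naito and Seidman \cite{NS}.

It is natural to ask exactly which linear systems keep their controllability under all bounded Lipschitz perturbations. To our knowledge, this has not been determined even in the absence of impulses. We answer the question for the system
\begin{equation}\label{sys}
\begin{cases}
z'(t)=Az(t)+\Omega u(t)+\mu(t,z(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
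\Delta z(t_k)=B_kz(t_k)+D_kv_k, & k=1,\dots,p,\\
z(0)=z_0.
\end{cases}
\end{equation}
The state space $H$ and the control space $U$ are real Hilbert spaces; complex spaces are covered by restricting scalars. The operator $A$ generates a $C_0$-semigroup $S(t)$ on $H$, and $\Omega,D_k\in L(U,H)$, $B_k\in L(H)$. The impulse times satisfy $0<t_1<\dots<t_p<b$, and $p=0$ is allowed. Trajectories are left continuous, and $\Delta z(t_k)=z(t_k^+)-z(t_k)$.

The answer is approximate controllability of the linear part together with condition $(K)$ of Definition \ref{defK}. Without impulses, $(K)$ reduces to the following condition:
\begin{itemize}
\item[$(C)$] For every $\tau>0$, the restriction of $S^*(\tau)$ to
$\mathcal N_\tau=\{\varphi\in H:\ \Omega^*S^*(r)\varphi=0\text{ for }0\le r\le\tau\}$ is compact.
\end{itemize}
The two known situations are extreme cases of $(C)$: in the first $S(\tau)$ is compact, and in the second $\mathcal N_\tau=\{0\}$. With impulses, $(C)$ implies $(K)$ but is strictly stronger, because a controlled jump can supply what the distributed control lacks. All nonlinearities in this paper are bounded, as in \cite[Theorem 4.2]{AM25}. Unbounded Lipschitz terms are treated in \cite{M18} under stronger assumptions on the linear part.

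Our sufficiency proof uses the resolvent regularization of \cite{BM}, Schauder's theorem as in \cite{AM24,AM25}, and the short interval idea of \cite{BG}. The main additional ingredient is a backward construction of trajectories whose leading errors are mutually orthogonal. The necessity proof is inspired by the failure of Brouwer's theorem in infinite dimensions, shown by Kakutani \cite{Ka} and, for Lipschitz maps on all infinite-dimensional normed spaces, by Benyamini and Sternfeld \cite{BS}. The map that we need is constructed explicitly.

The paper is arranged as follows.

$\bullet$ Section 2 contains the definitions and three auxiliary lemmas.

$\bullet$ Section 3 introduces condition $(K)$ and proves the orthogonality estimate for the linear system.

$\bullet$ Section 4 proves sufficiency (Theorem \ref{suff}) and necessity (Theorem \ref{nec}), and combines them in the main result, Theorem \ref{main}.

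$\bullet$ Section 5 treats the heat and transport equations.

\section{Preliminaries}

A control is an element $w=(u,v_1,\dots,v_p)$ of $\cU=L^2([0,b],U)\times U^p$. Let $\cU(s,t)$ be the closed subspace of controls acting only in $[s,t)$. This means that $u=0$ outside $[s,t)$ and that $v_k=0$ unless $t_k\in[s,t)$.

For $0\le s\le t\le b$, put $E(t,s)=S(t-s)$ if $[s,t)$ contains no impulse time. If the impulse times in $[s,t)$ are $t_k,\dots,t_m$, put
\[
E(t,s)=S(t-t_m)(\Id+B_m)S(t_m-t_{m-1})\cdots(\Id+B_k)S(t_k-s).
\]
Let $E(t,t_k^+)$ be the strong limit of $E(t,s)$ as $s\downarrow t_k$, and define
\[
\Lambda(t,s)w=\int_s^tE(t,r)\Omega u(r)\,dr+\sum_{s\le t_k<t}E(t,t_k^+)D_kv_k .
\]
For $r\le s\le t$ we have
\begin{equation}\label{flow}
E(t,r)=E(t,s)E(s,r),\qquad \Lambda(t,r)=E(t,s)\Lambda(s,r)+\Lambda(t,s).
\end{equation}
We write $M=\sup_{s\le t}\|E(t,s)\|$ and $M_1=M\sqrt{b+1}$. We assume $H\neq\{0\}$, so that $M_1\ge M\ge1$.

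\begin{definition}
A piecewise continuous function $z:[0,b]\to H$ is a \emph{mild solution} of \eqref{sys} if
\begin{equation}\label{mild}
z(t)=E(t,0)z_0+\Lambda(t,0)w+\int_0^tE(t,r)\mu(r,z(r))\,dr,\qquad 0\le t\le b.
\end{equation}
\end{definition}

This is \cite[Definition 2.1]{AM25} in shorter notation.

\begin{definition}
System \eqref{sys} is \emph{$F_A$-controllable} on $[0,b]$ if, for all $z_0,h\in H$, $\varepsilon>0$ and every finite-dimensional subspace $D\subset H$, there are a control $w\in\cU$ and a corresponding mild solution $z$ with
\[
\|z(b)-h\|<\varepsilon,\qquad \pi_Dz(b)=\pi_Dh.
\]
Here $\pi_D$ is the orthogonal projection onto $D$. The system is \emph{approximately controllable} if this holds for $D=\{0\}$.
\end{definition}

We measure trajectories in the Hilbert space $X$ of functions $z:[0,b]\to H$ that are square integrable for Lebesgue measure plus a unit mass at $b$. Thus
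\[
\|z\|_X^2=\int_0^b\|z(t)\|^2dt+\|z(b)\|^2 .
\]
The formulas
\[
(\Lambda w)(t)=\Lambda(t,0)w,\qquad (\cG f)(t)=\int_0^tE(t,r)f(r)\,dr
\]
define bounded operators $\Lambda:\cU\to X$ and $\cG:L^2([0,b],H)\to X$. We abbreviate $\mu(\cdot,z(\cdot))$ to $\mu(z)$. If $\mu$ is bounded, strongly measurable in $t$ and continuous in $z$, then $z\mapsto\mu(z)$ is continuous on $L^2([0,b],H)$, by dominated convergence. If $z\in X$ satisfies \eqref{mild} as an identity in $X$, then the right-hand side is a piecewise continuous representative of $z$. This representative is a mild solution with the same value at $b$.

The next three lemmas are standard in nature, and we prove them in the form needed later. The first is the resolvent construction of \cite{BM} with a parameter.

\begin{lemma}\label{select}
Let $T$ be a bounded operator between Hilbert spaces, $\cP$ a compact metric space, and $y:\cP\to\overline{\operatorname{Ran}T}$ a continuous map. For every $\gamma>0$ there is a continuous map $x$ on $\cP$ such that $\|Tx(\lambda)-y(\lambda)\|\le\gamma$ for all $\lambda\in\cP$.
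\end{lemma}
\begin{proof}
Take $x=T^*(\alpha\Id+TT^*)^{-1}y$ with $\alpha>0$. Then $y-Tx=\alpha(\alpha\Id+TT^*)^{-1}y$. By the spectral theorem, the operators $\alpha(\alpha\Id+TT^*)^{-1}$ have norm at most one and converge strongly, as $\alpha\to0^+$, to the orthogonal projection onto $(\operatorname{Ran}T)^\perp$. Hence they tend to zero uniformly on the compact set $y(\cP)$.
\end{proof}

\begin{lemma}\label{compact}
Let $V\subset H$ be bounded, and let $\mathcal V$ be the set of strongly measurable functions $f:[0,b]\to V$.

(a) Let $s<t$ and $P\in L(H)$. If $PE(t,r)V$ is relatively compact for almost every $r\in(s,t)$, then $\{P\int_s^tE(t,r)f(r)\,dr:\ f\in\mathcal V\}$ is relatively compact in $H$.

(b) If $S(\tau)V$ is relatively compact for every $\tau>0$, then $\cG\mathcal V$ is relatively compact in $X$.
\end{lemma}
\begin{proof}
(a) A bounded subset of $H$ is relatively compact if and only if $\langle y_n,\varphi_n\rangle\to0$ for every sequence $(y_n)$ in it and every weakly null sequence $(\varphi_n)$. For $f_n\in\mathcal V$, the functions $r\mapsto\langle PE(t,r)f_n(r),\varphi_n\rangle$ are therefore uniformly bounded and tend to zero almost everywhere. Their integrals tend to zero, which proves (a).

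(b) If $r<t$ is not an impulse time, then $E(t,r)=E(t,r+\tau)S(\tau)$ for small $\tau>0$. By (a), the set $\{(\cG f)(t):f\in\mathcal V\}$ is relatively compact for each $t$. Any sequence in $\mathcal V$ has a subsequence $(f_n)$ converging weakly in $L^2$ to some $f$. For each $t$, the vectors $(\cG f_n)(t)$ converge to $(\cG f)(t)$ weakly, and hence strongly. Dominated convergence gives convergence in $X$.
\end{proof}

\begin{lemma}\label{stable}
Let $\mu_1:[0,b]\times H\to H$ be bounded, strongly measurable in $t$, and Lipschitz in $z$ with constant $L_\mu$. For each $g\in X$, the equation $z=g+\cG\mu_1(z)$ has a unique solution $z=\Phi(g)\in X$. Moreover,
\[
\|\Phi(g)-\Phi(g')\|_X\le C_0\|g-g'\|_X ,
\]
where $C_0$ depends only on $M$, $L_\mu$ and $b$.
\end{lemma}
\begin{proof}
For $\beta>0$, the Cauchy--Schwarz inequality gives
$e^{-\beta t}\|(\cG f)(t)\|\le M(2\beta)^{-1/2}\|e^{-\beta\cdot}f\|_{L^2}$.
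Choose $\beta$ with $L_\mu M_1(2\beta)^{-1/2}\le1/2$. Then $z\mapsto\cG\mu_1(z)$ is a contraction with constant $1/2$ for the equivalent norm $\|e^{-\beta\cdot}z\|_X$. The claim follows with $C_0=2e^{\beta b}$.
\end{proof}

\section{A compactness condition for the linear system}

In this section $\mu=0$. Let
\[
R(t,s)=\overline{\Lambda(t,s)\,\cU}=\overline{\Lambda(t,s)\,\cU(s,t)},
\]
and let $Q(t,s)$ be the orthogonal projection onto $R(t,s)^\perp$. As in Lemma \ref{select}, $Q(t,s)$ is the strong limit of $\alpha\big(\alpha\Id+\Lambda(t,s)\Lambda(t,s)^*\big)^{-1}$ as $\alpha\to0^+$. Approximate controllability of the linear system is the condition
\begin{itemize}
\item[$(AC)$] $R(b,0)=H$.
\end{itemize}
Since $\Lambda(b,0)\Lambda(b,0)^*$ is the controllability Gramian, $(AC)$ is the resolvent condition $(A_6)$ of \cite{AM25}. From \eqref{flow} we obtain
\begin{gather}
E(t',t)R(t,s)\subset R(t',s')\qquad\text{for } s'\le s\le t\le t',\label{incl}\\
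R(t,0)=\overline{E(t,s)R(s,0)+\Lambda(t,s)\,\cU(s,t)}\qquad\text{for } s\le t.\label{dense}
\end{gather}

\begin{definition}\label{defK}
An interval $[s,t]\subset[0,b]$ with $s<t$ is \emph{regular} if the operator $Q(t,s)E(t,s)$ is compact. The linear system satisfies \emph{condition $(K)$} if there is a time $\theta\in[0,b]$ such that:
\begin{itemize}
\item[$(K_1)$] every interval $[s,t]$ that is a neighbourhood of $\theta$ relative to $[0,b]$ is regular;
\item[$(K_2)$] $Q(t,0)E(t,s)$ is compact whenever $\theta<s<t\le b$.
\end{itemize}
\end{definition}

Condition $(K_1)$ says that controls acting near $\theta$ can approximately cancel a bounded set of earlier disturbances, up to a compact set. Condition $(K_2)$ says that later disturbances are compact modulo the states reachable from time zero.

\begin{lemma}\label{mono}
(a) An interval that contains a regular interval is regular.

(b) If $(C)$ holds, then every interval is regular, and $(K)$ holds with $\theta=b$.

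(c) If $(K)$ holds with $\theta\notin\{t_1,\dots,t_p\}$, then $(C)$ holds.
\end{lemma}
\begin{proof}
If $[s,t]\subset[s',t']$, then \eqref{incl} gives
\[
Q(t',s')E(t',s')=Q(t',s')E(t',t)\,Q(t,s)E(t,s)\,E(s,s').
\]
This proves (a). If $[s,t]$ contains no impulse time, then $R(t,s)^\perp=\mathcal N_{t-s}$. Taking adjoints, we see that such an interval is regular if and only if $S^*(t-s)$ is compact on $\mathcal N_{t-s}$. Together with (a), this gives (b), since $(K_2)$ is vacuous for $\theta=b$. In case (c), it shows that $S^*(\tau)$ is compact on $\mathcal N_\tau$ for all small $\tau>0$. The property passes to every $\tau'>\tau$, because $\mathcal N_{\tau'}\subset\mathcal N_\tau$ and $S^*(\tau')=S^*(\tau'-\tau)S^*(\tau)$.
\end{proof}

Thus $(K)$ needs to be tested only at $\theta=t_1,\dots,t_p,b$, and it is equivalent to $(C)$ when $p=0$.

We now prove the estimate behind the backward construction of Section 4. For $s\in[0,b]$, define $W_s:H\to X$ by
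\[
(W_sx)(t)=0\quad(t<s),\qquad (W_sx)(t)=E(t,s)x\quad(t\ge s).
\]
Then $\|W_s\|\le M_1$. Let $Y_s$ be the closure of $W_sR(s,0)$ in $X$, and let $\Pi_s$ be the orthogonal projection of $X$ onto $Y_s$.

\begin{lemma}\label{orth}
Let $0\le s_0<\dots<s_n\le b$ and $x_i\in R(s_i,0)$ for $1\le i\le n$. Then
\[
\Big\|\sum_{i=1}^n(\Id-\Pi_{s_{i-1}})W_{s_i}x_i\Big\|_X^2\le M_1^2\sum_{i=1}^n\|x_i\|^2 .
\]
\end{lemma}
\begin{proof}
Elements of $Y_s$ vanish on $[0,s)$. For $r\le s$ we have $\chi_{[s,b]}W_rx=W_sE(s,r)x$, where $\chi$ denotes a characteristic function. Hence $\chi_{[s,b]}Y_r\subset Y_s$ by \eqref{incl}.

Put $d_i=(\Id-\Pi_{s_{i-1}})W_{s_i}x_i$. This function vanishes on $[0,s_{i-1})$, is orthogonal to $Y_{s_{i-1}}$, and belongs to $Y_{s_i}+Y_{s_{i-1}}$. If $j<i$, then $s_j\le s_{i-1}$, so $\chi_{[s_{i-1},b]}d_j\in Y_{s_{i-1}}$. Therefore
\[
\langle d_j,d_i\rangle_X=\langle\chi_{[s_{i-1},b]}d_j,d_i\rangle_X=0.
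\]
The $d_i$ are thus pairwise orthogonal, and $\|d_i\|_X\le M_1\|x_i\|$.
\end{proof}

\section{$F_A$-controllability of the semilinear system}

We impose the following assumptions on the nonlinearity.
\begin{itemize}
\item[$(H_1)$] $\mu=\mu_1+\mu_2$, where $\mu_1,\mu_2:[0,b]\times H\to H$ are strongly measurable in $t$, continuous in $z$, and bounded in norm by a constant $N$.
\item[$(H_2)$] There is a constant $L_\mu$ with $\|\mu_1(t,z)-\mu_1(t,z')\|\le L_\mu\|z-z'\|$ for all $t,z,z'$.
\item[$(H_3)$] For every $\tau>0$, the set $S(\tau)\mu_2([0,b]\times H)$ is relatively compact.
\end{itemize}
Neither $N$ nor $L_\mu$ has to be small. The choice $\mu_2=0$ gives all bounded Lipschitz nonlinearities. If the semigroup is compact, then $(H_3)$ is automatic, and the choice $\mu_1=0$ gives all nonlinearities of \cite[Theorem 4.2]{AM25}.

\begin{theorem}\label{suff}
If $(AC)$, $(K)$ and $(H_1)$--$(H_3)$ hold, then system \eqref{sys} is $F_A$-controllable on $[0,b]$.
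\end{theorem}

\begin{proof}
Fix $z_0,h,D$ and $\varepsilon$, and let $\Phi$ and $C_0$ be as in Lemma \ref{stable}. We treat the compact contributions of the nonlinearity as parameters. For each value of the parameters we build a control and an approximate trajectory, working backward from $b$. Schauder's theorem then makes the parameters consistent.

\medskip
\textbf{Step 1: The parameters.}
Choose $\delta>0$ such that
\begin{equation}\label{delta}
C_0M_1MN\big(2\delta+\sqrt{b\delta}\,\big)\le\varepsilon/6 .
\end{equation}
Let $[a,c]$ be a neighbourhood of $\theta$ relative to $[0,b]$ with $0<c-a\le\delta$. Take a partition $c=s_0<\dots<s_n=b$ of mesh at most $\delta$, with $n=0$ if $c=b$. Then choose $\gamma>0$ such that
\begin{equation}\label{gamma}
2(n+1)C_0M_1\gamma\le\varepsilon/6 .
\end{equation}
We abbreviate
\[
E_i=E(s_i,s_{i-1}),\quad R_i=R(s_i,0),\quad Q_i=Q(s_i,0),\quad P_i=\Id-Q_i .
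\]
Consider the following nonempty compact convex sets, where $\overline{\operatorname{co}}$ denotes the closed convex hull:
\begin{align*}
\mathcal Z&=\overline{\operatorname{co}}\,\{E(\cdot,0)z_0+\cG\mu_2(z):\ z\in X\}\subset X,\\
\cK_0&=\overline{\operatorname{co}}\,\{Q(c,a)E(c,a)g:\ \|g\|\le MNb\},\\
\cK_i&=\overline{\operatorname{co}}\,\Big\{Q_i\int_{s_{i-1}}^{s_i}E(s_i,r)f(r)\,dr:\ \|f\|_{L^\infty}\le N\Big\},\qquad 1\le i\le n,\\
\mathcal B&=\{d\in D:\ \|d\|\le\varepsilon/3\}.
\end{align*}
Here $\mathcal Z$ is compact by $(H_3)$ and Lemma \ref{compact}(b). The set $\cK_0$ is compact by $(K_1)$, and the other $\cK_i$ are compact by $(K_2)$ and Lemma \ref{compact}(a). Put
\[
\cP=\mathcal Z\times\cK_0\times\dots\times\cK_n\times\mathcal B .
\]
For $\lambda=(\zeta,q_0,\dots,q_n,d)\in\cP$, define
\[
m_0=q_0,\qquad m_i=E_im_{i-1}+q_i\quad(1\le i\le n),\qquad y_n=h+d-\zeta(b).
\]
Every choice in Steps 2 and 3 is made by Lemma \ref{select}. Consequently, all the objects constructed there depend continuously on $\lambda$.

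\medskip
\textbf{Step 2: Construction on $[c,b]$.}
By $(AC)$, we have $y_n-m_n\in R_n=H$. Let $1\le i\le n$, and suppose that $y_i$ has been defined with $y_i-m_i\in R_i$. By \eqref{dense}, we can choose $x_i\in R_{i-1}$ and $w_i\in\cU(s_{i-1},s_i)$ such that
\begin{equation}\label{rho}
\rho_i:=E_ix_i+\Lambda(s_i,s_{i-1})w_i-(y_i-m_i)\qquad\text{satisfies}\qquad\|\rho_i\|\le\gamma .
\end{equation}
For $t\in[s_{i-1},s_i)$, set
\[
y(t)=E(t,s_{i-1})(m_{i-1}+x_i)+\Lambda(t,s_{i-1})w_i,\qquad f(t)=\mu_1(t,\zeta(t)+y(t)).
\]
Let $g_i=\int_{s_{i-1}}^{s_i}E(s_i,r)f(r)\,dr$. Since $W_{s_{i-1}}R_{i-1}$ is dense in $Y_{s_{i-1}}$, we can choose $x_i'\in R_{i-1}$ such that
\begin{equation}\label{corr}
\big\|W_{s_{i-1}}x_i'+\Pi_{s_{i-1}}W_{s_i}P_ig_i\big\|_X\le\gamma .
\end{equation}
No bound on $\|x_i'\|$ will be needed. Put
\[
y_{i-1}=m_{i-1}+x_i+x_i'.
\]
Then $y_{i-1}-m_{i-1}\in R_{i-1}$, so the construction continues down to $y_0$. Finally, set $y(b)=y_n$.

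\medskip
\textbf{Step 3: Construction on $[0,c)$.}
Since $y_0-q_0\in R(c,0)$, we can choose $w'\in\cU(0,c)$ with
\begin{equation}\label{w1}
\|\Lambda(c,0)w'-(y_0-q_0)\|\le\gamma .
\end{equation}
On $[0,a)$, set $y=\Phi(\zeta+\Lambda w')-\zeta$ and $f=\mu_1(\zeta+y)$. Let $g_0=\int_0^aE(a,r)f(r)\,dr$, so that $\|g_0\|\le MNb$. Choose $w''\in\cU(a,c)$ with
\begin{equation}\label{w2}
\|\Lambda(c,a)w''+(\Id-Q(c,a))E(c,a)g_0\|\le\gamma .
\end{equation}
The full control is
\[
w=w'+w''+w_1+\dots+w_n .
\]
On $[a,c)$, set $y(t)=\Lambda(t,0)w+E(t,a)g_0$ and again $f=\mu_1(\zeta+y)$. We have now defined $y\in X$, and $f=\mu_1(\zeta+y)$ almost everywhere on $[0,b]$.

\medskip
\textbf{Step 4: The fixed point.}
Let $z=\Phi(\zeta+\Lambda w)$, and let $\pi_{\mathcal B}$ be the nearest point projection of $H$ onto $\mathcal B$. The map
\[
\lambda\longmapsto\Big(E(\cdot,0)z_0+\cG\mu_2(z),\ Q(c,a)E(c,a)g_0,\ Q_1g_1,\dots,Q_ng_n,\ \pi_{\mathcal B}\big(h+d-z(b)\big)\Big)
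\]
is continuous from $\cP$ into $\cP$. By Schauder's theorem it has a fixed point, and from now on $\lambda$ denotes this point. The first component gives
\[
z=\zeta+\Lambda w+\cG\mu_1(z)=E(\cdot,0)z_0+\Lambda w+\cG\mu(z).
\]
Hence $z$ is a mild solution of \eqref{sys} with control $w$. The other components give
\begin{equation}\label{fix}
q_0=Q(c,a)E(c,a)g_0,\qquad q_i=Q_ig_i\quad(1\le i\le n),\qquad d=\pi_{\mathcal B}\big(h+d-z(b)\big).
\end{equation}

\medskip
\textbf{Step 5: The error of the approximate trajectory.}
Put
\[
y^*(t)=\Lambda(t,0)w+(\cG f)(t),\qquad \cE=y^*-y,\qquad e_i=y^*(s_i)-y_i .
\]
On $[0,a)$ we have $\Lambda w=\Lambda w'$, so $\cE=0$ almost everywhere there by the definition of $\Phi$. On $[a,c)$ we have $\cE(t)=\int_a^tE(t,r)f(r)\,dr$. Furthermore,
\[
e_0=\big[\Lambda(c,0)w'-y_0+q_0\big]+\big[\Lambda(c,a)w''+E(c,a)g_0-q_0\big]+\int_a^cE(c,r)f(r)\,dr .
\]
By \eqref{w1}, \eqref{w2} and \eqref{fix},
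\begin{equation}\label{e0}
\|e_0\|\le2\gamma+MN\delta .
\end{equation}
Now let $1\le i\le n$. Since $y^*(s_{i-1})=m_{i-1}+x_i+x_i'+e_{i-1}$, the identities \eqref{flow} give
\begin{equation}\label{res}
\cE(t)=E(t,s_{i-1})(e_{i-1}+x_i')+\int_{s_{i-1}}^tE(t,r)f(r)\,dr,\qquad s_{i-1}\le t<s_i .
\end{equation}
At $t=s_i$, using also \eqref{rho}, the definition of $m_i$ and \eqref{fix}, we get
\begin{equation}\label{rec}
e_i=E_i(e_{i-1}+x_i')+g_i-q_i+\rho_i=E_i(e_{i-1}+x_i')+P_ig_i+\rho_i .
\end{equation}
Also $\cE(b)=e_n$. Iterating \eqref{rec} and substituting in \eqref{res}, we obtain the identity in $X$
\begin{equation}\label{split}
\cE=\sigma+W_{s_0}e_0+\sum_{i=1}^nW_{s_i}\rho_i+\sum_{i=1}^n\big(W_{s_{i-1}}x_i'+W_{s_i}P_ig_i\big).
\end{equation}
Here $\sigma(t)$ equals $\int_a^tE(t,r)f(r)\,dr$ on $[a,c)$, equals the integral in \eqref{res} on $[s_{i-1},s_i)$, and vanishes on $[0,a)\cup\{b\}$. In particular, $\|\sigma\|_X\le M_1MN\delta$.

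We have $P_ig_i\in R_i$ and $\|P_ig_i\|\le MN(s_i-s_{i-1})$. By \eqref{corr} and Lemma \ref{orth}, the norm of the last sum in \eqref{split} is at most
\[
n\gamma+\Big\|\sum_{i=1}^n(\Id-\Pi_{s_{i-1}})W_{s_i}P_ig_i\Big\|_X
\le n\gamma+M_1MN\Big(\sum_{i=1}^n(s_i-s_{i-1})^2\Big)^{1/2}
\le n\gamma+M_1MN\sqrt{b\delta}.
\]
Together with \eqref{rho} and \eqref{e0}, this yields
\[
\|\cE\|_X\le M_1MN\big(2\delta+\sqrt{b\delta}\,\big)+2(n+1)M_1\gamma .
\]
By \eqref{delta} and \eqref{gamma}, we conclude that $C_0\|\cE\|_X\le\varepsilon/3$.

\medskip
\textbf{Step 6: The final state.}
The definition of $\cE$ reads $\zeta+y=\zeta+\Lambda w-\cE+\cG\mu_1(\zeta+y)$. Thus $\zeta+y=\Phi(\zeta+\Lambda w-\cE)$. Since $\zeta(b)+y(b)=h+d$, Lemma \ref{stable} gives
\[
\|h+d-z(b)\|\le\|\zeta+y-z\|_X\le C_0\|\cE\|_X\le\varepsilon/3 .
\]
Hence $\|z(b)-h\|\le2\varepsilon/3$. On vectors of norm at most $\varepsilon/3$, the projections $\pi_{\mathcal B}$ and $\pi_D$ agree. The last equation in \eqref{fix} therefore becomes $d=d+\pi_D(h-z(b))$, that is, $\pi_Dz(b)=\pi_Dh$.
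\end{proof}

\begin{remark}
A compact semigroup satisfies $(C)$, and hence $(K)$. Thus Theorem \ref{suff} contains \cite[Theorem 4.2]{AM25}.
\end{remark}

We turn to the necessity of $(K)$. The idea is to keep a sequence of coordinates of the state, on which the control cannot act for a while, inside a set $\mathcal C\subset\ell^2$ that stays away from zero. Before the control gains access to these coordinates, the nonlinearity passes the same property on to another sequence. The next lemma performs this transfer.

For $x=(x_k)_{k\ge1}\in\ell^2$, let $x^+$ and $x^-$ be its coordinatewise positive and negative parts. Inequalities between sequences are understood coordinatewise. Put
\[
\tau_n(x)=\Big(\sum_{k\ge n}x_k^2\Big)^{1/2},\qquad
\mathcal C=\big\{x\in\ell^2:\ \tau_n(x^+)\ge3\text{ and }\tau_n(x^-)\le2\text{ for some }n\ge1\big\}.
\]
Every element of $\mathcal C$ has norm at least $3$, and $(3,0,0,\dots)\in\mathcal C$.

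\begin{lemma}\label{relay}
There is a bounded, globally Lipschitz map $F:\ell^2\to\ell^2$ with the following property. If $x\in\mathcal C$, $y\in\ell^2$, and
\[
x'=x+F(y),\qquad y'=y+F(x'),
\]
then $y'\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $\phi(r)=\min\{1,\max\{0,2-r\}\}$. Put $a_0(x)=1$ and $a_k(x)=\min\{|x_k|,1\}$ for $k\ge1$. Define
\[
F(x)_n=5\,a_{n-1}(x)\,\phi(\tau_n(x)),\qquad n\ge1 .
\]
Let $m(x)$ be the least $n\ge1$ with $\tau_n(x)<2$. Then $F(x)\ge0$, and $F(x)_n=0$ for $n<m(x)$. Moreover,
\begin{equation}\label{five}
\sum_{n\ge m(x)}a_{n-1}(x)^2\le1+\tau_{m(x)}(x)^2\le5 ,
\end{equation}
so $\|F(x)\|\le5\sqrt5$.

We claim that $\|F(x)\|\ge5$. Let $l$ be the least $n\ge1$ with $\tau_n(x)\le1$. If $l=1$, then $F(x)_1=5$. If $l>1$, then
\[
\|F(x)\|^2\ge25\sum_{k\ge l-1}\min\{x_k^2,1\}\ge25\min\{\tau_{l-1}(x)^2,1\}=25 .
\]

For the Lipschitz bound, take $x,\tilde x\in\ell^2$, labelled so that $m(x)\le m(\tilde x)$. Write
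\[
F(x)_n-F(\tilde x)_n=5a_{n-1}(x)\big[\phi(\tau_n(x))-\phi(\tau_n(\tilde x))\big]+5\big[a_{n-1}(x)-a_{n-1}(\tilde x)\big]\phi(\tau_n(\tilde x)).
\]
The first bracket vanishes for $n<m(x)$, and its modulus never exceeds $\|x-\tilde x\|$. By \eqref{five}, we get $\|F(x)-F(\tilde x)\|\le(5\sqrt5+5)\|x-\tilde x\|$.

Now let $x\in\mathcal C$, with $n$ as in the definition of $\mathcal C$, and put $m=m(y)$. We first show that $\tau_m(x')\ge3$. If $n\ge m$, then $x'\ge x$ gives $\tau_m(x')\ge\tau_n(x^+)\ge3$. If $n<m$, then $0\le F(y)\le|x'|+x^-$ gives
\[
5\le\|F(y)\|=\tau_m(F(y))\le\tau_m(x')+\tau_m(x^-)\le\tau_m(x')+2 .
\]
In both cases $\tau_m(x')\ge3$. Hence $m(x')>m$, and so $\tau_m(F(x'))=\|F(x')\|\ge5$.

Since $y'\ge y$, we have $\tau_m((y')^-)\le\tau_m(y)<2$. Since $0\le F(x')\le(y')^++y^-$, we have $\tau_m((y')^+)\ge5-2=3$. Thus $y'\in\mathcal C$.
\end{proof}

\begin{theorem}\label{nec}
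Suppose that $(K)$ fails. Then there is a constant $C_1$, depending only on the linear system, with the following property. For all $z_0,h\in H$ and $\rho>0$, there is a continuous map $\mu:[0,b]\times H\to H$ satisfying
\[
\|\mu(t,z)\|\le C_1\rho,\qquad\|\mu(t,z)-\mu(t,z')\|\le C_1\|z-z'\|,
\]
such that the mild solution of \eqref{sys} satisfies $\|z(b)-h\|\ge3\rho$ for every control $w\in\cU$.
\end{theorem}

\begin{proof}
\textbf{Step 1: A chain of overlapping intervals.}
Let
\[
\Sigma=\{s\in[0,b):\ Q(t,0)E(t,s)\text{ is not compact for some }t\in(s,b]\}.
\]
This set is nonempty, since otherwise $(K)$ would hold with $\theta=0$. Put $s^*=\sup\Sigma$. Every $\theta\in[s^*,b]$ satisfies $(K_2)$, and therefore violates $(K_1)$. Hence the interiors, relative to $[0,b]$, of the non-regular intervals cover $[s^*,b]$. They then cover $[a_0,b]$ for some $a_0\in\Sigma$. Choose $c_0>a_0$ such that $Q(c_0,0)E(c_0,a_0)$ is not compact.

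By Lebesgue's number lemma and Lemma \ref{mono}(a), all sufficiently short subintervals of $[a_0,b]$ are non-regular. Choose an integer $J\ge1$ so large that $\eta=(b-a_0)/J$ satisfies $\eta\le c_0-a_0$ and that no subinterval of $[a_0,b]$ of length at most $2\eta$ is regular. For $1\le j\le J$, put
\[
a_j=a_0+(j-1)\eta,\qquad c_j=\min\{a_j+2\eta,\,b\},
\]
and choose a closed interval $I_j\subset(a_j,a_j+\eta)$ of positive length that contains no impulse time. The intervals $I_1,\dots,I_J$ are disjoint and follow one another in this order. Moreover,
\[
I_j\subset[a_{j-1},c_{j-1}]\cap[a_j,c_j],\qquad c_J=b .
\]
Set $V_0=R(c_0,0)^\perp$ and $V_j=R(c_j,a_j)^\perp$ for $j\ge1$. For each $0\le j\le J$, the restriction of $E(c_j,a_j)^*$ to $V_j$ is not compact.

\medskip
\textbf{Step 2: Independent coordinates.}
A non-compact operator on a Hilbert space is bounded away from zero along some orthonormal sequence. Hence there are $\kappa>0$ and orthonormal sequences $(\varphi^j_n)_{n\ge1}$ in $V_j$ with $\|E(c_j,a_j)^*\varphi^j_n\|\ge M\kappa$. Put $\psi^j_n(r)=E(c_j,r)^*\varphi^j_n$. Since $\psi^j_n(a_j)=E(r,a_j)^*\psi^j_n(r)$, we have
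\[
\|\psi^j_n(r)\|\ge\kappa,\qquad a_j\le r\le c_j .
\]

Fix $j\ge1$ and let $i\in\{j-1,j\}$. The interval $I_j$ contains no impulse time, and $S^*$ is a $C_0$-semigroup. Thus $E(c_i,r)$ and $E(c_i,r)^*$ are strongly continuous in $r\in I_j$. For any continuous $g:I_j\to H$, the set $\{E(c_i,r)g(r):r\in I_j\}$ is compact. Therefore
\[
\sup_{r\in I_j}|\langle\psi^i_n(r),g(r)\rangle|=\sup_{r\in I_j}|\langle\varphi^i_n,E(c_i,r)g(r)\rangle|\to0\qquad\text{as }n\to\infty .
\]
We can consequently select functions $\psi_1,\psi_2,\dots$, taken alternately from $(\psi^{j-1}_n)$ and $(\psi^j_n)$ with increasing indices, such that
\[
\sup_{r\in I_j}|\langle\psi_k(r),\psi_l(r)\rangle|\le\kappa^22^{-k-l}\qquad\text{for }k<l .
\]
For $\alpha\in\ell^2$ and $r\in I_j$, it follows that
\begin{equation}\label{riesz}
\Big\|\sum_k\alpha_k\psi_k(r)\Big\|^2\ge\kappa^2\|\alpha\|^2-\kappa^2\Big(\sum_k2^{-k}|\alpha_k|\Big)^2\ge\frac{\kappa^2}{2}\|\alpha\|^2 .
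\end{equation}
We make this selection successively for $j=1,\dots,J$, each time replacing the two sequences by the selected subsequences. Inequality \eqref{riesz} survives any further passage to subsequences, so in the end it holds on every $I_j$.

With the resulting sequences, define $O_j(r):H\to\ell^2$ for $0\le r\le c_j$, and $T_j(r):H\to\ell^2\times\ell^2$ for $r\in I_j$, by
\[
O_j(r)z=\big(\langle E(c_j,r)z,\varphi^j_n\rangle\big)_{n\ge1},\qquad T_j(r)z=\big(O_{j-1}(r)z,\ O_j(r)z\big).
\]
Bessel's inequality gives $\|O_j(r)\|\le M$, and \eqref{riesz} says that $T_j(r)T_j(r)^*\ge\frac{\kappa^2}{2}\Id$. Hence
\[
T_j^\dagger(r)=T_j(r)^*\big(T_j(r)T_j(r)^*\big)^{-1}
\]
is a right inverse of $T_j(r)$ of norm at most $\sqrt2/\kappa$. It is strongly continuous on $I_j$, because $T_j$ and $T_j^*$ are strongly continuous and the inverses are uniformly bounded. None of these objects depends on $z_0$, $h$ or $\rho$.

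\medskip
\textbf{Step 3: The nonlinearity.}
Define affine functions of $z$ with values in $\ell^2$ by
\begin{align*}
x_0(r,z)&=\rho^{-1}\big(O_0(r)z-O_0(0)z_0\big)+(3,0,0,\dots),\\
x_j(r,z)&=\rho^{-1}O_j(r)z\qquad(0<j<J),\\
x_J(r,z)&=\rho^{-1}\big(O_J(r)z-O_J(b)h\big).
\end{align*}
Fix continuous functions $\beta_j,\tilde\beta_j\ge0$ of integral one, supported in the interior of the first and of the second half of $I_j$, respectively. With $F$ from Lemma \ref{relay}, set
\[
\mu(r,z)=\rho\,T_j^\dagger(r)\Big(\beta_j(r)F\big(x_j(r,z)\big),\ \tilde\beta_j(r)F\big(x_{j-1}(r,z)\big)\Big),\qquad r\in I_j,
\]
and put $\mu(r,z)=0$ for $r\notin I_1\cup\dots\cup I_J$. This map is continuous and satisfies the two stated bounds; in the Lipschitz bound the factors $\rho$ and $\rho^{-1}$ cancel. By Lemma \ref{stable}, each control produces a unique mild solution.

\medskip
\textbf{Step 4: The target cannot be approached.}
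Let $z$ be the mild solution for an arbitrary control $w$, and put $\xi_j(r)=x_j(r,z(r))$. Let $r\le r'$ lie in $[a_j,c_j]$ if $j\ge1$, and in $[0,c_0]$ if $j=0$. By \eqref{incl}, the vector $E(c_j,r')\Lambda(r',r)w$ is orthogonal to $V_j$. Hence \eqref{flow} and \eqref{mild} give
\begin{equation}\label{coord}
\xi_j(r')-\xi_j(r)=\rho^{-1}\int_r^{r'}O_j(t)\mu(t,z(t))\,dt .
\end{equation}
In particular, $\xi_0=(3,0,0,\dots)\in\mathcal C$ at the left endpoint of $I_1$. Since $T_jT_j^\dagger$ is the identity, on $I_j$ equation \eqref{coord} becomes
\[
\xi_{j-1}'=\beta_jF(\xi_j),\qquad\xi_j'=\tilde\beta_jF(\xi_{j-1}).
\]

Suppose that $(\xi_{j-1},\xi_j)=(x,y)$ at the left endpoint of $I_j$, with $x\in\mathcal C$. On the first half of $I_j$, the function $\xi_j$ is constant and $\xi_{j-1}$ moves to $x'=x+F(y)$. On the second half, $\xi_{j-1}$ is constant and $\xi_j$ moves to $y+F(x')$. This value belongs to $\mathcal C$ by Lemma \ref{relay}. By \eqref{coord}, $\xi_j$ keeps it up to the left endpoint of $I_{j+1}$, or up to $b$ if $j=J$.

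By induction, $\xi_J(b)\in\mathcal C$. Since $c_J=b$, Bessel's inequality yields
\[
\|z(b)-h\|\ge\|O_J(b)(z(b)-h)\|=\rho\,\|\xi_J(b)\|\ge3\rho .\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
The following statements are equivalent:

$(i)$ The linear system satisfies $(AC)$ and $(K)$.

$(ii)$ System \eqref{sys} is $F_A$-controllable on $[0,b]$ for every $\mu$ satisfying $(H_1)$--$(H_3)$.

$(iii)$ System \eqref{sys} is $F_A$-controllable on $[0,b]$ for every bounded continuous $\mu$ that is Lipschitz in $z$, uniformly in $t$.

$(iv)$ There is $N_0>0$ such that system \eqref{sys} is approximately controllable on $[0,b]$ for every $\mu$ as in $(iii)$ with $\sup_{t,z}\|\mu(t,z)\|\le N_0$.

\noindent If $p=0$, then $(K)$ may be replaced by $(C)$ in $(i)$.
\end{theorem}
\begin{proof}
The implication $(i)\Rightarrow(ii)$ is Theorem \ref{suff}, and $(ii)\Rightarrow(iii)\Rightarrow(iv)$ is immediate. Assume $(iv)$. The choice $\mu=0$ gives $(AC)$. If $(K)$ failed, Theorem \ref{nec} with $C_1\rho\le N_0$ would contradict $(iv)$. The last assertion follows from Lemma \ref{mono}.
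\end{proof}

\begin{remark}
In $(iv)$ and in Theorem \ref{nec}, only the supremum norm of $\mu$ is small. Its Lipschitz constant is not claimed to be small.
\end{remark}

\begin{corollary}\label{last}
Let $p\ge1$, and suppose that $S(\tau)D_p$ has dense range for every $\tau>0$. Then \eqref{sys} is $F_A$-controllable for every $\mu$ satisfying $(H_1)$--$(H_3)$, whatever the operators $\Omega$, $B_1,\dots,B_p$ and $D_1,\dots,D_{p-1}$ may be.
\end{corollary}
\begin{proof}
If $s\le t_p<t$, then $R(t,s)$ contains the range of $S(t-t_p)D_p$, so $Q(t,s)=0$. This gives $(AC)$, and $(K)$ with $\theta=t_p$.
\end{proof}

\begin{remark}
Take $p=1$, $U=H$, $\Omega=0$, $B_1=-\Id$ and $D_1=\Id$, so that $z(t_1^+)=v_1$. After a shift of time, Corollary \ref{last} gives the following fact. If a $C_0$-semigroup on a Hilbert space has dense range at all times, and $\mu$ is bounded, strongly measurable in $t$ and uniformly Lipschitz in $z$, then the solution map $z(0)\mapsto z(T)$ of $z'=Az+\mu(t,z)$ has dense range. Density questions of this kind for nonlinear parabolic equations go back to Bardos and Tartar \cite{BT}.
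\end{remark}

\section{Application}

\textbf{The heat equation on the whole space.}
Let $H=U=L^2(\mathbb R^n)$, let $\omega\subset\mathbb R^n$ be a measurable set of positive measure, and let $B_1\in L(H)$. Consider the system controlled by a single impulse,
\begin{equation}\label{heat}
\begin{cases}
\partial_t\xi=\sum_{i=1}^n\partial_{x_i}^2\xi+\mu(t,\xi(t)), & t\in[0,b]\setminus\{t_1\},\\
\Delta\xi(t_1)=B_1\xi(t_1)+\chi_\omega v_1,\\
\xi(0)=\xi_0 .
\end{cases}
\end{equation}
The semigroup is not compact and no control acts near $b$. Thus neither \cite[Theorem 4.2]{AM25} nor the method of \cite{BG} applies, and $(C)$ fails.

Let $\tau>0$, and let $\varphi$ be orthogonal to the range of $S(\tau)\chi_\omega$. Then the real analytic function $S(\tau)\varphi$ vanishes on a set of positive measure, and hence everywhere. Taking the Fourier transform gives $\varphi=0$. By Corollary \ref{last}, system \eqref{heat} is $F_A$-controllable for every $\mu$ satisfying $(H_1)$--$(H_3)$. An example is
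\[
\mu(t,\xi)(x)=\frac{k\sin\xi(x)}{1+\|\xi\|_{L^2}},\qquad k\in\mathbb R,
\]
which is bounded in $H$ by $|k|$ and Lipschitz with constant $2|k|$.

\medskip
\textbf{Transport on the circle.}
Let $\mathbb T=\mathbb R/\mathbb Z$ and $H=U=L^2(\mathbb T)$. Let $\omega\subset\mathbb T$ be open and nonempty, and let $\omega'\subset\mathbb T$ be measurable, possibly empty. Consider
\begin{equation}\label{transport}
\begin{cases}
\partial_t\xi+\partial_x\xi=\chi_\omega u+\mu(t,\xi(t)), & t\in[0,b]\setminus\{t_1\},\\
\Delta\xi(t_1)=\chi_{\omega'}v_1,\\
\xi(0)=\xi_0 .
\end{cases}
\end{equation}
We claim that \eqref{transport} is $F_A$-controllable for every $\mu:[0,b]\times H\to H$ as in Theorem \ref{main}$(iii)$ if and only if
\begin{equation}\label{cover}
\mathbb T\setminus(\overline\omega\cup\omega')\quad\text{has measure zero.}
\end{equation}

Here $E(t,s)=S(t-s)$ is a translation, and hence unitary. Let $s<t_1<t$. A function $\varphi$ lies in $R(t,s)^\perp$ exactly when $S^*(t-t_1)\varphi$ vanishes almost everywhere on
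\[
\omega'\cup\big(\omega+[t_1-t,\,t_1-s]\big).
\]
If this set has full measure, then $Q(t,s)=0$. Otherwise $Q(t,s)$ has infinite rank, and $[s,t]$ is not regular. The sets $\omega+[t_1-t,t_1-s]$ decrease to $\overline\omega$ as $s\uparrow t_1$ and $t\downarrow t_1$. Hence $(K_1)$ at $\theta=t_1$ is equivalent to \eqref{cover}, and in that case $(K_2)$ and $(AC)$ hold as well. If $(K)$ holds at some other $\theta$, then every interval is regular by Lemma \ref{mono}, so \eqref{cover} holds again. The claim now follows from Theorem \ref{main}.

For $b\ge1$, the linear part of \eqref{transport} is exactly controllable by $u$ alone, because
\[
\int_0^b\|\chi_\omega S^*(r)\varphi\|^2dr\ge|\omega|\,\|\varphi\|^2 .
\]
Nevertheless, when \eqref{cover} fails, Theorem \ref{nec} provides Lipschitz maps $\mu$ of arbitrarily small supremum norm for which \eqref{transport} is not approximately controllable, however large $b$ is. These maps act on $H$ and need not be local in $x$. In particular, the compactness assumption of \cite[Theorem 4.2]{AM25} cannot simply be deleted, even for Lipschitz nonlinearities.

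\section{Conclusion}

We have characterized the linear impulsive systems in Hilbert spaces, with bounded control and jump operators, that remain $F_A$-controllable under every bounded Lipschitz nonlinearity. They are the approximately controllable systems that satisfy $(K)$. Sufficiency came from a backward construction with orthogonal errors and Schauder's theorem, and it includes the known result for compact semigroups. Necessity came from an explicit nonlinearity that keeps every trajectory away from a given target. The criterion gives a positive result for the heat equation on $\mathbb R^n$ with one localized impulse, and an exact geometric condition for transport on the circle.

\end{document}
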